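# PES: Admissible and Exactly Minimax Density Estimation for Gaussians with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a multivariate Gaussian under log loss is a basic task in density estimation, sequential prediction and compression. For a centered Gaussian in dimension $p\ge2$ with unknown covariance, the exact minimax risk is attained by autoregressive predictors that depend on an arbitrary ordering of the variables. All of them are inadmissible, and a rotation-invariant prior with a minimax Bayes predictor was known only for $p=2$. We introduce Pairwise Eigenvalue Sums (PES), a prior with a closed-form marginal likelihood. Its Bayes predictor beats every ordering at every covariance, for all $p$, all sample sizes $n\ge p$ and all prediction horizons. We prove that it is admissible for $p=2$. For $p\ge3$ we reweight it into a proper prior whose predictor is still minimax, and hence admissible. The threshold is sharp: for $p=2$, no proper prior has a minimax predictor.

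## 1 Introduction

A density estimator sees $n$ samples and assigns a density to the next ones. Its excess log loss is also the redundancy of the associated code. Two finite-sample requirements are standard:

1. **Minimaxity:** the worst-case risk is as small as possible.
2. **Admissibility:** no other estimator is as good everywhere and better somewhere.

Invariant estimators meet the first requirement in many models [Kie57, LB04]. For a Gaussian with unknown *mean*, both requirements can be met [Kom01, GLX06, BGX08]. Proper priors suffice in dimension at least five, as they do in point estimation [Str71]. The proofs in [GLX06, BGX08] use the heat equation to interpolate between sample sizes.

This interpolation is unavailable for an unknown *covariance*, since the Wishart law is not infinitely divisible. The minimax predictor obtained from invariance depends on an ordering of the variables [ES98], like the point estimator of [JS61]. Komaki gave an asymptotic theory of shrinkage priors [Kom06]. In the work closest to ours [Kom09], he found a rotation-invariant prior that is exactly minimax for $p=2$. To our knowledge, no such prior was known for $p\ge3$, and no explicit admissible minimax predictor was known for any $p\ge2$. Admissibility in scalar gamma models is studied in [Kom26].

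**Table 1:** Bayes predictors for a centered Gaussian with unknown covariance.

| Predictor | Dimension | Minimax | Rotation equivariant | Prior | Admissible |
|---|---|---|---|---|---|
| Jeffreys [Mur77] | $p\ge2$ | no | yes | improper | no |
| Ordering-based [ES98] | $p\ge2$ | yes | no | improper | no |
| [Kom09] | $p=2$ | yes | yes | improper | not known to us |
| **PES** | $p\ge2$ | yes | yes | improper | yes for $p=2$ |
| **Weighted PES** | $p\ge3$ | yes | yes | proper | yes |

We solve both problems, as summarized in Table 1. Our results are the following.

1. **Minimaxity in every dimension:** PES has strictly smaller risk than every ordering-based predictor at every covariance (Theorem 4.5).
2. **Admissibility:** PES is admissible for $p=2$. A proper reweighting of it is admissible and minimax for $p\ge3$ (Theorem 4.6).
3. **A sharp threshold:** proper Bayes minimax predictors exist if and only if $p\ge3$ (Theorems 4.6 and 4.7).

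## 2 Notations

For a positive definite matrix $S$ with eigenvalues $l_1\ge\dots\ge l_p$, let $\lambda(S)=(\log l_1,\dots,\log l_p)$. This vector lies in $\mathcal C=\{u:u_1\ge\dots\ge u_p\}$. The *gap* is $g(u)=\min_{j<p}(u_j-u_{j+1})$, and $g(S)=g(\lambda(S))$.

The leading principal minors are $\Delta_j(S)$, with $\Delta_0=1$. The vector of log pivots $d(S)$ has entries $\log(\Delta_j/\Delta_{j-1})$. We write $\kappa(S)=\max(\|S\|,\|S^{-1}\|)$ and $\langle v\rangle=(1+|v|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. They depend only on the dimension, the sample sizes, and the order of any moment or derivative involved.

**Definition 2.1 (Risk).** Let $X_1,\dots,X_N$ be i.i.d. with the $\mathcal N(0,\Sigma)$ density $f_\Sigma$. A *predictor* $q$ is a conditional density of $X_{n+1},\dots,X_N$ given $X_1,\dots,X_n$. Its risk is
$$R(q,\Sigma)=\mathbb E\log\frac{\prod_{i>n}f_\Sigma(X_i)}{q(X_{n+1},\dots,X_N\mid X_1,\dots,X_n)}.$$

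Ordinary density estimation is the case $N=n+1$.

**Definition 2.2 (Bayes predictor).** Let $S_k=\sum_{i\le k}X_iX_i^T$. A prior $\Pi$, possibly improper, has marginals $m_k^\Pi(S_k)=\int\prod_{i\le k}f_\Sigma(X_i)\,d\Pi$. Its Bayes predictor is $m_N^\Pi(S_N)/m_n^\Pi(S_n)$.

For a proper prior with finite Bayes risk, this predictor is the almost everywhere unique minimizer of the average risk [Ait75]. It is therefore admissible.

## 3 Ordering-Based Prediction under Log Loss

**Assumption 1.** Throughout, $2\le p\le n<N$ and $\Sigma$ ranges over all positive definite matrices. We put $b=N-n$ and $\nu_k=k-p+1$.

**Definition 3.1 ($q^U$).** For a unitary matrix $U$, let
$$D_U(S)=\prod_{j<p}\Delta_j(U^*SU),\qquad F^U_k(S)=c_k\frac{(\det S)^{-\nu_k/2}}{D_U(S)},\qquad c_k=\pi^{-kp/2}\prod_{j=1}^p\Gamma\Big(\frac{k-j+1}2\Big).$$
For real orthogonal $U$, the *ordering-based predictor* is $q^U=F^U_N(S_N)/F^U_n(S_n)$.

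When $U$ is a permutation matrix, $q^U$ regresses each variable on its predecessors and outputs a Student density. The predictor $q^I$ is equivariant under the lower triangular group, which acts transitively on covariances. Hence all the $q^U$ have the same constant risk, denoted by $R^*$.

**Proposition 3.2.** *The minimax risk equals $R^*$.*

This is a known instance of the invariance principle of [Kie57]. We include a proof for completeness.

The risk is strictly convex in $q$, so averaging two different $q^U$ improves on both. Rotation-equivariant improvements are also classical in point estimation [Tak84, DS85]. Averaging predictors does not provide a prior, however, and so gives no direct route to admissibility.

## 4 PES

Our construction replaces $D_U$ by a polynomial that does not refer to an ordering.

**Definition 4.1 (PES prior).** Let
$$P(S)=\prod_{i<j}(l_i+l_j),\qquad F_k(S)=c_k\frac{(\det S)^{-\nu_k/2}}{P(S)}.$$
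For $Z\in\mathbb R^{p\times\nu_N}$ and skew-symmetric $A,B\in\mathbb R^{p\times p}$, put
$$\Omega=ZZ^T+AA^T+BB^T.$$
The prior $\Pi_0$ is the image of $c\,(\det\Omega)^{-N/2}\,dZ\,dA\,dB$ under $\Sigma=\Omega^{-1}$. Its marginals are denoted by $m_k$.

The prior is rotation invariant. The polynomial $P$ is useful because it has two representations.

**Theorem 4.2 (Characterizing $P$).**

*(i) For a suitable constant $c$ in Definition 4.1, $m_N=F_N$.*

*(ii) $P(S)=2^{p(p-1)/2}\int D_U(S)\,dU$, where $dU$ is Haar probability measure on the complex unitary group.*

Proofs are deferred to the appendix. The next two lemmas use (ii) to show that complex bases do at least as well as real ones when a sample is added or removed. For $s>1$, let
$$a(s)=\prod_{j=1}^p\int_{\mathbb R}(1+t^2)^{-(s+p-j)/2}\,dt,$$
so that $a(\nu_k+1)=c_k/c_{k+1}$.

**Lemma 4.3 (Adding a sample).** *For $S\succ0$ and real $s>1$,*
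$$\int_{\mathbb R^p}\frac{\det(S+xx^T)^{-s/2}}{P(S+xx^T)}\,dx\le a(s)\frac{(\det S)^{-(s-1)/2}}{P(S)}.$$
*In particular, $m_n\le F_n$.*

**Lemma 4.4 (Removing a sample).** *For $k>p$ there is a function $J_k\ge0$ such that, for all $\Sigma$,*
$$\mathbb E\log\frac{P(S_{k-1})}{P(S_k)}-\mathbb E\log\frac{D_I(S_{k-1})}{D_I(S_k)}=\mathbb EJ_k(S_k).$$
*Moreover, $\inf\{J_k(S):g(S)\le g_0\}>0$ for every finite $g_0$.*

### 4.1 The PES Predictor

The PES predictor is $q_0=m_N(S_N)/m_n(S_n)$. For $N=n+1$ it is
$$q_0(x\mid X_1,\dots,X_n)\ \propto\ \frac{\det(S_n+xx^T)^{-(n-p+2)/2}}{P(S_n+xx^T)}.$$

**Theorem 4.5 (Minimaxity).** *For every finite $g_0$,*
$$\sup\{R(q_0,\Sigma):g(\Sigma)\le g_0\}<R^*.$$
*In particular, $q_0$ is minimax and strictly better than every $q^U$ at every $\Sigma$.*

**Remark.** The proof also covers the subprobability density $F_N(S_N)/F_n(S_n)$. A code with redundancy below $R^*$ can therefore be evaluated from two spectra, in $O(Np^2)$ operations. The prior depends only on $p$ and $N$, so it serves every $n$ with $p\le n<N$.

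### 4.2 Making PES Admissible

For $h>0$ on $\mathcal C$, let $\Pi_h=h(\lambda(\Sigma))^2\,\Pi_0$, with Bayes predictor $q_h$. Put
$$\sigma_j^2=\operatorname{Var}(\log\chi^2_{n-j+1})-\operatorname{Var}(\log\chi^2_{N-j+1}).$$
This is positive because the trigamma function decreases. For $0<\delta\le1$ and $v\in\mathcal C$, define
$$z_j=\frac{v_j+\delta^{-2}\mathbf 1_{j=1}}{\sigma_j},\qquad \ell=\delta^{-2}+v_1-v_p,\qquad \psi=\sum_{j<p}\frac1{1+v_j-v_{j+1}},$$
$$h_\delta(v)=\ell^{3/4}\,|z|^{1/2-p}\,e^{-\delta\psi}.$$

**Theorem 4.6 (Admissibility).**

*(i) If $p\ge3$, there is $\delta_0=\delta_0(p,n,N)>0$ such that, for $\delta\le\delta_0$, the prior $\Pi_{h_\delta}$ has finite mass and $R(q_{h_\delta},\Sigma)<R^*$ for all $\Sigma$. Thus $q_{h_\delta}$ is proper Bayes, admissible and minimax.*

*(ii) If $p=2$, then $q_0$ is admissible and minimax.*

The weight can be understood as follows. When all gaps are large, the problem resembles a $p$-dimensional location problem, where a superharmonic $h$ lowers the risk [Kom06, GLX06]. A superharmonic power of $|z|$ is square integrable at infinity only for $p\ge5$. The factor $\ell^{3/4}$ lowers this threshold to three. It costs risk only near the boundary of $\mathcal C$, where Theorem 4.5 leaves a margin.

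**Theorem 4.7 (Dimension two).** *If $p=2$, no proper prior, invariant or not, has a minimax Bayes predictor.*

The closest precedent is the nonexistence theorem of [Str72] for spherically symmetric estimators of a mean in dimensions three and four.

## 5 Conclusion, Limitations, and Future Work

We constructed admissible and exactly minimax predictors for Gaussians with unknown covariance, for all $n\ge p\ge2$ and all horizons. We also showed that a proper prior can achieve this exactly when $p\ge3$.

Our results assume a known mean. The constant $\delta_0$ comes from a compactness argument, and we do not estimate it or the size of the improvement over $R^*$. The priors also depend on the horizon. It remains open whether, for $p\ge3$, a single rotation-invariant prior can be minimax at every step of an infinite sequence.

# Appendix

Appendix A proves minimaxity, and Appendix B gives eigenvalue estimates. Appendix C proves admissibility and Proposition 3.2. Appendix D proves Theorem 4.7.

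## A Formal Proofs of Minimaxity

For unitary $Q$, let $K_j^Q$ be the orthogonal projection onto its first $j$ columns. For real $y$, put
$$\Psi^\pm_Q(y)=\prod_{j<p}(1\pm y^TK^Q_jy).$$
Suppose $S=TT^T$ with $T$ real, and let $Q$ result from applying Gram–Schmidt to the columns of $T^TU$. The matrix determinant lemma gives
$$D_U\big(T(I\pm yy^T)T^T\big)=D_U(S)\,\Psi^\pm_Q(y).\tag{1}$$
If $U$ is real, so is $Q$. If $U=I$ and $T$ is the Cholesky factor, then $Q=I$.

Substitute $t_j=y_j(1+y_1^2+\dots+y_{j-1}^2)^{-1/2}$. This gives
$$\frac{(1+|y|^2)^{-s/2}}{\Psi_I^+(y)}\,dy=\prod_{j=1}^p(1+t_j^2)^{-(s+p-j)/2}\,dt_j.\tag{2}$$
Thus $\int F^U_{k+1}(S+xx^T)\,dx=F^U_k(S)$ for real $U$, and $q^U$ is a probability density.

**Proof of Theorem 4.2.** (i) The polynomial $\det\Omega$ is nonzero, since $A$ can have rank at least $p-1$ and $Z$ can supply the remaining direction. So $\Omega\succ0$ almost everywhere. By rotation invariance, take $S$ diagonal. Then $m_N(S)$ is proportional to $\int e^{-\operatorname{tr}(S\Omega)/2}\,dZ\,dA\,dB$, and
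$$\operatorname{tr}(S\Omega)=\sum_{i,r}l_iZ_{ir}^2+\sum_{i<j}(l_i+l_j)(A_{ij}^2+B_{ij}^2).\tag{3}$$
Gaussian integration gives the claim.

(ii) Let $\rho$ be the irreducible representation of $GL_p(\mathbb C)$ with highest weight $(p-1,\dots,1,0)$. It is generated by the unit vector $e=\bigotimes_{j<p}(e_1\wedge\dots\wedge e_j)$, and $D_U(S)=\langle e,\rho(U^*SU)e\rangle$. By Schur's lemma, the average over $U$ equals $\operatorname{tr}\rho(S)/\dim\rho$. Weyl's character formula gives
$$\operatorname{tr}\rho(S)=\prod_{i<j}\frac{l_i^2-l_j^2}{l_i-l_j}=P(S),\qquad\dim\rho=P(I)=2^{p(p-1)/2}.\qquad∎$$

Take $T=S^{1/2}$ in (1), and draw $U$ with density proportional to $D_U(S)$. Let $\mu_S$ be the resulting law of $Q$. Then
$$\frac{P\big(S^{1/2}(I\pm yy^T)S^{1/2}\big)}{P(S)}=\int\Psi^\pm_Q(y)\,d\mu_S(Q).\tag{4}$$

**Proof of Lemma 4.3.** Substitute $x=S^{1/2}y$. By (4) and convexity of $t\mapsto1/t$, it suffices to prove, for each unitary $Q$, that
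$$\int\frac{(1+|y|^2)^{-s/2}}{\Psi_Q^+(y)}\,dy\le a(s).$$
Let $\tau_1,\dots,\tau_{p-1}$ be standard exponential variables and let $\tau_p\sim\mathrm{Gamma}(s/2,1)$, all independent. Put $\Lambda=\tau_pI+\sum_{j<p}\tau_jK_j^Q$. The integrand equals $\mathbb Ee^{-y^T\Lambda y}$. Since $y$ is real, the integral equals
$$\pi^{p/2}\,\mathbb E\det(\operatorname{Re}\Lambda)^{-1/2}.$$
We have $\operatorname{Re}\Lambda=(\Lambda+\bar\Lambda)/2$, so concavity of $\log\det$ gives $\det\operatorname{Re}\Lambda\ge\det\Lambda$. The latter does not depend on $Q$, and equality holds for $Q=I$. By (2), the integral for $Q=I$ is $a(s)$.

Applying the inequality $b$ times to $m_N=F_N$ gives $m_n\le F_n$. ∎

**Proof of Lemma 4.4.** The vector $y=S_k^{-1/2}X_k$ is independent of $S_k$. It is distributed as the first $p$ coordinates of a uniform unit vector in $\mathbb R^k$. Also $S_{k-1}=S_k^{1/2}(I-yy^T)S_k^{1/2}$. By (1), (4) and rotation invariance of $y$, the stated identity holds with $J_k(S)=\mathcal J(\mu_S)$, where
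$$\mathcal J(\mu)=\mathbb E\log\int\Psi_Q^-(y)\,d\mu-\mathbb E\log\Psi_I^-(y).$$

*Nonnegativity.* Jensen's inequality gives
$$\mathcal J(\mu)\ge\int\sum_{j<p}\Big[\mathbb E\log\big(1-y^T(\operatorname{Re}K_j^Q)y\big)-\mathbb E\log\big(1-y^TK_j^Iy\big)\Big]d\mu.\tag{5}$$
The matrix $\operatorname{Re}K_j^Q$ has trace $j$ and spectrum in $[0,1]$. It is therefore a convex combination of real projections of rank $j$. The function $M\mapsto\mathbb E\log(1-y^TMy)$ is strictly concave on symmetric $0\preceq M\preceq I$, and it is constant on those projections. So each bracket is nonnegative. It vanishes only if $\operatorname{Re}K_j^Q$ is a projection. Comparing Frobenius norms then shows that $K_j^Q$ is real.

*Equality.* Suppose $\mathcal J(\mu)=0$. Equality in (5) forces the polynomial $\Psi_Q^-$ to be the same for $\mu$-almost all $Q$, and all their projections are real. Comparing quadratic terms shows that
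$$T(\mu)=\int\sum_{j<p}\operatorname{Re}K_j^Q\,d\mu$$
has eigenvalues $p-1,\dots,1,0$.

*Uniform positivity.* Expanding (4) at $y=0$ shows that $T(\mu_S)$ has the decreasing eigenvalues $t_i=\sum_{r\ne i}l_i/(l_i+l_r)$. For each $j<p$,
$$\sum_{i\le j}(p-i-t_i)=\sum_{i\le j<r}\frac{l_r}{l_i+l_r}\ge\frac1{1+l_j/l_{j+1}}.$$
Hence the weak closure of $\{\mu_S:g(S)\le g_0\}$ contains no zero of $\mathcal J$. This closure is compact. The functional $\mathcal J$ is continuous by dominated convergence, since $(1-|y|^2)^{p-1}\le\Psi_Q^-\le1$ and $k>p$. Its minimum on the closure is therefore positive. ∎

**Proof of Theorem 4.5.** Lemma 4.3 gives $q_0\ge F_N(S_N)/F_n(S_n)$. Telescoping Lemma 4.4,
$$R^*-R(q_0,\Sigma)=\mathbb E\log\frac{q_0}{q^I}\ge\sum_{k=n+1}^N\mathbb EJ_k(S_k)\ge\mathbb EJ_N(S_N).$$
Write $S_N=\Sigma^{1/2}W\Sigma^{1/2}$ with $W$ standard Wishart. By the Courant–Fischer theorem, $g(S_N)\le g(\Sigma)+2\log\kappa(W)$. If $g(\Sigma)\le g_0$, then $g(S_N)\le g_0+C$ with probability at least $1/2$. The uniform positivity in Lemma 4.4 finishes the proof. ∎

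## B Eigenvalue Estimates

The standard Wishart and spectral Jacobians give, for $k\ge p$ and $\Phi\ge0$,
$$\int F_k(S_k)\,\Phi(\lambda(S_k))\,dx_1\cdots dx_k=C\int_{\mathcal C}\Phi(u)\prod_{i<j}\tanh\frac{u_i-u_j}2\,du.\tag{6}$$

**Lemma B.1.** *Let $u\in\mathcal C$, $L=\operatorname{diag}(e^u)$ and $W\succ0$. All coordinates of $\lambda(L^{1/2}WL^{1/2})-u$ and of $d(W)$ are at most $\log\kappa(W)$ in absolute value. The two vectors differ by at most $C\kappa(W)^{2p}e^{-g(u)}$.*

*If $W$ is random with $\mathbb E\kappa(W)^c\le C$, their difference is $O(e^{-c'g(u)})$ in each $L^r$, $r<\infty$.*

*Proof.* The first claim follows from Courant–Fischer and the fact that pivots lie between the extreme eigenvalues.

The product of the top $j$ eigenvalues of $L^{1/2}WL^{1/2}$ is the norm of its $j$-th compound matrix. It therefore lies between the leading principal $j$-minor and the sum of all principal $j$-minors. Each other such minor is at most $\kappa(W)^{2j}e^{-g(u)}$ times the leading one. Taking logarithms proves the second claim.

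For the last claim, split according to whether $\kappa(W)\le e^{g(u)/(4p)}$. ∎

Let $\bar\eta_k$ and $V_k$ be the mean and covariance of a vector with independent coordinates $\log\chi^2_{k-j+1}$, $j=1,\dots,p$. Part (i) below is a quantitative form of the dispersed-eigenvalue limit of [TS02].

**Lemma B.2.** *Let $k\in\{n,N\}$.*

*(i) Given $\Sigma$, the vector $\eta=\lambda(S_k)-\lambda(\Sigma)$ has uniformly bounded moments of every order. Its mean and covariance are $\bar\eta_k$ and $V_k$, up to $O(e^{-cg(\Sigma)})$.*

*(ii) Under the $\Pi_0$-posterior given $S_k$, the vector $\zeta=\lambda(\Sigma)-\lambda(S_k)$ has uniformly bounded moments of every order. Its mean and covariance are $-\bar\eta_k$ and $V_k$, up to $O(e^{-cg(S_k)})$.*

*(iii) The ratio $m_n(S)/F_n(S)$ lies in $[c,1]$ and equals $1-O(e^{-cg(S)})$.*

*Proof.* (i) Take $\Sigma$ diagonal with decreasing entries, and write $S_k=\Sigma^{1/2}W_k\Sigma^{1/2}$. By Bartlett's decomposition, $d(W_k)$ has independent coordinates $\log\chi^2_{k-j+1}$. Since $\|W^{-1}\|\le\|W\|^{p-1}/\det W$, we have $\mathbb E\kappa(W_k)^c\le C$. Apply Lemma B.1.

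(ii) Take $S_k=L=\operatorname{diag}(e^u)$ with $u\in\mathcal C$, and put $Y=L^{1/2}\Omega L^{1/2}$. Then $\Sigma=L^{1/2}Y^{-1}L^{1/2}$.

For $k=N$, the posterior of $(Z,A,B)$ is Gaussian by (3). Thus $Y$ is distributed as $Y_u=H_uH_u^T$, where $H_u=L^{1/2}[Z,A,B]$ is built from a standard normal vector $\xi$. The entries of the first block are coordinates of $\xi$. Each other block uses its own coordinates and has $(i,j)$ entry
$$\operatorname{sgn}(j-i)\,\xi_{\{i,j\}}\sqrt{l_i/(l_i+l_j)}.$$
For general $k$, the posterior is this law reweighted by $\omega_u=(\det Y_u)^{-(N-k)/2}$.

*Uniform integrability.* For $y\in\mathbb R^{p\times b}$, Theorem 4.2(i) gives
$$\mathbb Ee^{-\operatorname{tr}(y^TY_uy)/2}=F_N\big(L^{1/2}(I+yy^T)L^{1/2}\big)/F_N(L).$$
Multiply by $\det(I+yy^T)^{1/4}\ge\|y\|^{1/2}$ and integrate over $y$. The right side is at most $C$, by Lemma 4.3 with $s=\nu_N-\frac12,\dots,\nu_n+\frac12$. The left side is at least
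$$c\,\mathbb E\big[(\det Y_u)^{-b/2}\|Y_u^{-1}\|^{1/4}\big]\ge c\,\mathbb E(\det Y_u)^{-b/2-1/(4p)}.$$
Together with $\|Y_u\|\le C|\xi|^2$, this gives, uniformly in $u$,
$$\mathbb E\omega_u^{1+c}\le C,\qquad\mathbb E\omega_u\ge c,\qquad\mathbb E\kappa(Y_u)^c\le C.\tag{7}$$
The moment bounds follow from Lemma B.1 and Hölder's inequality.

*The limit.* Define $H_\infty,Y_\infty,\omega_\infty$ by replacing $\sqrt{l_i/(l_i+l_j)}$ with $\mathbf 1_{i<j}$. Then $\|H_u-H_\infty\|\le Ce^{-g(u)/2}|\xi|$. The bounds (7) also hold in the limit, by Fatou's lemma and $\|Y_\infty\|\le C|\xi|^2$.

The rows of $H_\infty$ are independent. Row $j$ has $\nu_N+2(p-j)$ standard normal entries, on a support containing those of the $p-j$ later rows. Let $r_j$ be its squared distance from the span of the later rows. The $r_j$ are then independent $\chi^2_{N-j+1}$ variables.

Jacobi's complementary minor identity gives $d(Y_\infty^{-1})_j=-\log r_j$. Since $\det Y_\infty=\prod_jr_j$, reweighting by $\omega_\infty$ makes the $r_j$ independent $\chi^2_{k-j+1}$ variables.

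*The rate.* Write $g=g(u)$ and fix a sufficiently small $\epsilon>0$. Outside an event of probability $Ce^{-cg}$, each of $|\xi|$, $\kappa(Y_u)$ and $\kappa(Y_\infty)$ is at most $e^{\epsilon g}$. In that case, corresponding log principal minors of $Y_u$ and $Y_\infty$ differ by at most
$$pe^{\epsilon g}\|Y_u-Y_\infty\|\le Ce^{(3\epsilon-1/2)g}.$$
With Lemma B.1, this gives $|\zeta-d(Y_\infty^{-1})|+|\omega_u-\omega_\infty|\le Ce^{-g/4}$. On the exceptional event, use (7) and Hölder's inequality. For every monomial $\phi$ of degree at most two, we obtain
$$\mathbb E[\omega_u\phi(\zeta)]=\mathbb E\big[\omega_\infty\phi(d(Y_\infty^{-1}))\big]+O(e^{-cg}).$$
Dividing by $\mathbb E\omega_u$ proves (ii).

(iii) For $k=n$, we have $m_n(L)/m_N(L)=(2\pi)^{bp/2}(\det L)^{b/2}\,\mathbb E\omega_u$. The chi-square moments give $(2\pi)^{bp/2}\,\mathbb E\omega_\infty=c_n/c_N$. Hence $m_n/F_n=\mathbb E\omega_u/\mathbb E\omega_\infty$. The claim follows from the estimates above and Lemma 4.3. ∎

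## C Formal Proofs of Admissibility

For a weight $h$, let $M_k$ be the $\Pi_0$-posterior mean of $h(\lambda(\Sigma))^2$ given $S_k$. It depends only on $u=\lambda(S_k)$, and
$$q_h=q_0\,M_N/M_n.\tag{8}$$

**Proof of Theorem 4.6(i).** Constants in this proof do not depend on $\delta$. Put $\gamma=2\log h_\delta$ and
$$G=1+g(v),\qquad\varepsilon=\ell^{-1}+\delta G^{-2},\qquad\beta=\ell^{-2}+\delta G^{-3},\qquad\theta=\delta+G^{-1}.$$
Since $\ell=\sigma_1z_1-\sigma_pz_p$, we have $|z|\ge c\ell\ge c\delta^{-2}$. Differentiation and elementary comparisons give
$$|\nabla\gamma|\le C\varepsilon,\quad|\nabla^2\gamma|\le C\beta,\quad|\nabla^3\gamma|\le C\theta\beta,\qquad\varepsilon^2\le2\beta,\quad\varepsilon\le\delta\theta,\quad\beta\le2\delta.\tag{9}$$
The functions $\ell,|z|,G$ are Lipschitz and bounded below on the convex set $\mathcal C$. So moving from $v$ to $v+x\in\mathcal C$ changes each of $h_\delta,\varepsilon,\beta,\theta$ by a factor of at most $C(1+|x|)^C$.

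*Step 1: finite mass.* This growth bound and Lemma B.2(ii) give $M_N(u)\le Ch_\delta(u)^2$. By (6), the mass of the prior is at most
$$C\int_{|z|\ge c}|z|^{5/2-2p}\,dz,$$
which is finite for $p\ge3$.

*Step 2: expanding the risk.* Fix $\Sigma$ with $v=\lambda(\Sigma)$, and fix $k\in\{n,N\}$. Draw $S_k$ under $\Sigma$, and then draw $\Sigma'$ from the $\Pi_0$-posterior. Let $\Xi=\lambda(\Sigma')-v=\eta+\zeta$.

Since $g(S_k)\ge g(v)-2|\eta|$, we have $\mathbb Ee^{-cg(S_k)}=O(G^{-r})$ for every $r$. Lemma B.2 therefore gives
$$\mathbb E\Xi=O(G^{-3}),\qquad\mathbb E\,\Xi\Xi^T=2V_k+O(G^{-3}),\qquad\mathbb E\operatorname{Cov}(\Xi\mid S_k)=V_k+O(G^{-3}).\tag{10}$$

Let $T=\gamma(v+\Xi)-\gamma(v)$. Then $|T|\le C\varepsilon(1+|\Xi|)^C$ and $e^{|T|}\le C(1+|\Xi|)^C$. Taylor's theorem gives
$$T=\nabla\gamma\cdot\Xi+\tfrac12\Xi^T\nabla^2\gamma\,\Xi+O\big(\theta\beta(1+|\Xi|)^C\big).$$
On $[0,1]$, the third derivative of $t\mapsto\log\mathbb E[e^{tT}\mid S_k]$ is bounded in absolute value by
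$$8\,\mathbb E[|T|^3e^{|T|}\mid S_k]\;\mathbb E[e^{|T|}\mid S_k]\le C\varepsilon^3(1+|\eta|)^C.$$
It follows that
$$\mathbb E\log M_k=\gamma(v)+\mathbb ET+\tfrac12\mathbb E\operatorname{Var}(T\mid S_k)+O(\varepsilon^3).$$
Now insert the Taylor expansion and (10). By (9), the errors $\varepsilon G^{-3}$, $\beta G^{-3}$, $\varepsilon\beta$, $\beta^2$ and $\varepsilon^3$ are all $O(\theta\beta)$. Thus
$$\mathbb E\log M_k=\gamma(v)+\sum_j(V_k)_{jj}\Big(\partial_j^2\gamma+\tfrac12(\partial_j\gamma)^2\Big)+O(\theta\beta).$$
Let $\mathcal L=\sum_j\sigma_j^2\partial_j^2$, which is the Laplacian in the variables $z$. By (8),
$$R(q_0,\Sigma)-R(q_{h_\delta},\Sigma)=-2\,\frac{\mathcal Lh_\delta}{h_\delta}(v)+O(\theta\beta).\tag{11}$$

*Step 3: the sign.* Put $h^\circ=\ell^{3/4}|z|^{-\alpha}$ with $\alpha=p-\frac12$. As $\ell$ is linear in $z$,
$$\frac{\mathcal Lh^\circ}{h^\circ}=-\frac3{16}\,\frac{\sigma_1^2+\sigma_p^2}{\ell^2}+\frac{\alpha(\alpha+\frac12-p)}{|z|^2},$$
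and the second term vanishes. Moreover,
$$\mathcal L\psi=\sum_{j<p}\frac{2(\sigma_j^2+\sigma_{j+1}^2)}{(1+v_j-v_{j+1})^3}\ge cG^{-3}.$$
Consequently,
$$\frac{\mathcal Lh_\delta}{h_\delta}=\frac{\mathcal Lh^\circ}{h^\circ}-\delta\mathcal L\psi+O\big(\delta\ell^{-1}G^{-2}+\delta^2G^{-4}\big)\le-c\beta+C\theta\beta.$$
Here we used $\delta\ell^{-1}G^{-2}=(\delta/G)^{1/2}\,\ell^{-1}(\delta G^{-3})^{1/2}\le\theta\beta$.

So (11) is at least $(c_1-C_1\theta)\beta$ for fixed $c_1,C_1>0$. Let $G_0=2C_1/c_1$ and $\delta\le1/G_0$. If $G\ge G_0$, then (11) is nonnegative, and $R(q_{h_\delta},\Sigma)\le R(q_0,\Sigma)<R^*$. If $G<G_0$, then (11) is at least $-4C_1\delta$. In that region Theorem 4.5 bounds $R^*-R(q_0,\Sigma)$ below by a positive constant, so a sufficiently small $\delta$ works. ∎

The remaining proofs in this appendix use the method of [Bly51], through the following bound.

**Lemma C.1.** *Let $h,e>0$ be square integrable on $\mathcal C$, with $|h(v)-h(u)|\le e(u)(1+|v-u|)^K$ for all $u,v\in\mathcal C$. Then $\Pi_h$ is finite, and every predictor $q$ satisfies*
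$$\int[R(q_0,\Sigma)-R(q,\Sigma)]\,d\Pi_h\le C_K\int_{\mathcal C}e^2.$$

*Proof.* Lemma B.2(ii) gives $M_N\le C_K(h^2+e^2)$, so $\Pi_h$ is finite by (6). The left side is largest at $q=q_h$, where it equals $\int m_NM_N\log(M_N/M_n)$. By Jensen's inequality, this is at most
$$\int m_n\,\mathbb E\big[h^2\log(h^2/M_n)\mid S_n\big].$$
For any $a>0$, the posterior expectation is at most
$$\mathbb E\big[h^2\log(h^2/a^2)-h^2+a^2\mid S_n\big]\le\mathbb E\big[(h^2-a^2)^2\mid S_n\big]/a^2.$$
Take $a=h(u)+e(u)$, where $u=\lambda(S_n)$. By Lemma B.2(ii), the right side is at most $C_Ke(u)^2$. Conclude using $m_n\le F_n$ and (6). ∎

**Proof of Theorem 4.6(ii).** For $T\ge2$, apply Lemma C.1 with $K=4$ and
$$h_T=\frac{\log(1+T^2/\langle v\rangle^2)}{\log(1+T^2)},\qquad e_T=\frac{CT^2}{\langle v\rangle\,(T^2+\langle v\rangle^2)\log T}.$$
As $T\to\infty$, we have $h_T\to1$ pointwise. Since $p=2$, we also have $\int e_T^2=O(1/\log T)$.

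If $q$ dominated $q_0$, strict convexity would give $R(\bar q,\Sigma)<R(q_0,\Sigma)$ for all $\Sigma$, where $\bar q=(q+q_0)/2$. But Lemma C.1 and Fatou's lemma give $\int[R(q_0,\Sigma)-R(\bar q,\Sigma)]\,d\Pi_0\le0$. This is a contradiction. ∎

**Proof of Proposition 3.2.** For $\Sigma=\operatorname{diag}(e^v)$ with $v\in\mathcal C$,
$$R(q_0,\Sigma)-R^*=\mathbb E\log\frac{P}{D_I}(S_N)-\mathbb E\log\frac P{D_I}(S_n)+\mathbb E\log\frac{m_n}{F_n}(S_n).$$
Also,
$$\log\frac P{D_I}(S)=\sum_j(p-j)\big(\lambda(S)-d(S)\big)_j+O(e^{-g(S)}).$$
Lemmas B.1 and B.2 thus show that $R(q_0,\Sigma)\to R^*$ as $g(\Sigma)\to\infty$.

Apply Lemma C.1 with $h=\langle(v-v_T)/T\rangle^{-p}$, $e=Ch/T$ and $K=p+1$, where $v_T=T^2(p-1,\dots,0)$. By Lemma B.2(ii), $M_N\asymp h^2$, so $\Pi_h$ has mass of order $T^p$.

Under the normalized prior, $\lambda(S_N)$ has density at most $CT^{-p}h^2$, and $\lambda(\Sigma)-\lambda(S_N)$ is tight. Hence $g(\Sigma)\to\infty$ in probability as $T\to\infty$. Every predictor therefore has average risk at least $R^*-o(1)-O(T^{-2})$. The predictor $q^I$ attains $R^*$. ∎

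## D Formal Proof of Theorem 4.7

Let $p=2$, and suppose that a probability measure $\Pi$ has a minimax Bayes predictor. Constants may now depend on $\Pi$.

The function $\phi=\log m_N^\Pi$ is convex and decreasing in the semidefinite order. It lies between $-C(1+\operatorname{tr}S)$ and $C-\frac N2\log\det S$. Let $q'$ be any predictor, possibly depending on $\Sigma$. Let $S'$ be the scatter matrix of $X_1,\dots,X_n$ together with a draw $X'$ from $q'$. Jensen's inequality gives
$$\mathbb E\log m_n^\Pi(S_n)\ge\mathbb E[\phi(S')-\log q'(X')].$$
Minimaxity therefore implies
$$\mathbb E\phi(S')-\mathbb E\phi(S_N)\le R^*+\mathbb E\log q'(X')-\sum_{i>n}\mathbb E\log f_\Sigma(X_i).\tag{12}$$

*Step 1: regularity.* Put $\mathsf a(S)=-\operatorname{tr}(S\nabla\phi(S))\ge0$. Choose $q'=\mathcal N(0,\Sigma/2)^{\otimes b}$, so that the right side of (12) is constant. We may take $S'=S_N-\frac12\sum_{i>n}X_iX_i^T$. By convexity and exchangeability, the left side is at least $\frac b{2N}\mathbb E\,\mathsf a(S_N)$. Hence $\mathbb E\,\mathsf a(S_N)\le C$ for all $\Sigma$.

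Given $S$, take $\Sigma=S$. The event $S/4\preceq S_N\preceq S/2$ has a fixed positive probability, so some $S_0$ in this range has $\mathsf a(S_0)\le C$. Convexity and monotonicity give
$$\tfrac12\mathsf a(S)\le\phi(S/2)-\phi(S)\le\phi(S_0)-\phi(4S_0)\le3\,\mathsf a(S_0)\le C.$$

Let $\bar\phi(S)$ be the average of $\phi(OSO^T)$ over orthogonal $O$. The bound on $\mathsf a$ shows that
$$\varphi(u)=\bar\phi(\operatorname{diag}(e^u))-\log F_N^I(\operatorname{diag}(e^u))$$
is Lipschitz on $\mathbb R^2$, and that
$$\bar\phi(S)=\varphi(d(S))+\log F^I_N(S)+O(|\lambda(S)-d(S)|).\tag{13}$$
By Jensen's inequality, $e^{\bar\phi(S_N)}$ has integral at most one over the samples. On decreasing diagonal matrices, $F_N^I\ge F_N$. So (6) gives $\int_{\mathcal C}e^\varphi\tanh(g/2)<\infty$. As $\varphi$ is Lipschitz, $\int_{\mathcal C}e^\varphi<\infty$.

*Step 2: a translation-invariant inequality.* Averaging over rotations shows that (12) also holds for $\bar\phi$. Take $\Sigma=\operatorname{diag}(e^v)$ with $v\in\mathcal C$.

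Under $q^I$, put $\zeta'=d(S')-d(S_n)$. Applying (2) once for each new sample shows that $\zeta'$ is independent of the data. Its coordinates are independent, with laws $-\log\mathrm{Beta}(\frac{n-j+1}2,\frac b2)$.

Under the true law, $\zeta=d(S_N)-d(S_n)$ is ancillary, so it is independent of $S_N$ by Basu's theorem. Comparing moment generating functions in Bartlett's decomposition shows that $\zeta$ has the same law as $\zeta'$.

For $|\tau|\le\tau_0$, with $\tau_0$ small, take $q'=q^Ie_\tau(\zeta')$, where
$$e_\tau(\zeta')=e^{\tau\cdot\zeta'}/\mathbb Ee^{\tau\cdot\zeta'}.$$
The matrix $W'=\Sigma^{-1/2}S'\Sigma^{-1/2}$ satisfies $W_n\preceq W'\preceq e^{\zeta_1'+\zeta_2'}W_n$. By Lemma B.1, the error in (13) has mean $O(e^{-cg(v)})$ at both $S'$ and $S_N$, uniformly in $\tau$.

Insert (13) in (12). The terms involving $F^I$ and $f_\Sigma$ cancel against $R^*$. With $\Phi(v)=\mathbb E\varphi(v+d(W_N))$ and $\Xi=\zeta'-\zeta$, we obtain
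$$\mathbb E\big[e_\tau(\zeta')\{\Phi(v+\Xi)-\Phi(v)\}\big]\le\mathbb E[e_\tau\log e_\tau]+Ce^{-cg(v)}.$$
Here $\zeta$ and $\zeta'$ are i.i.d. The function $\Phi$ is $C^1$ and Lipschitz, and $\int_{\mathcal C}e^\Phi<\infty$.

Center $\zeta$ and $\zeta'$. Change coordinates linearly so that their covariance is the identity and $\mathcal C=\{x\in\mathbb R^2:x_2\ge0\}$. For $x\in\mathcal C$ and $|\tau|\le\tau_0$, after decreasing $\tau_0$ if necessary,
$$\mathbb E\big[e_\tau(\zeta')\{\Phi(x+\Xi)-\Phi(x)\}\big]\le\tfrac12|\tau|^2+C|\tau|^3+Ce^{-cx_2}.\tag{14}$$

*Step 3: testing the inequality.* Let $T\ge2$. All bounds below are uniform in $T$. Fix a smooth $\mathsf s:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. Put
$$t=1+|x_2|,\qquad r=1+|x|,\qquad\vartheta=\Big(1+\frac{|x|^2}{T^2}\Big)^{-2},\qquad w=\mathsf s(x_2)\,\vartheta\,\frac{x_2^2}{|x|^2}.$$
Then $|\nabla^kw|\le Ct^{2-k}r^{-2}\vartheta$. Note that $t^{-1}r^{-2}$ is integrable on $\mathbb R^2$.

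Let $\tau(x)$ be a smooth field with $|\tau|\le\tau_0$ and $|\nabla^k\tau|\le Ct^{-1-k}$ for $k\ge0$. Multiply (14) by $w$ and integrate. The left side becomes $\int\nabla\Phi\cdot j$, where
$$j(x)=\int_0^1\mathbb E\big[\Xi\,w(x-s\Xi)\,e_{\tau(x-s\Xi)}(\zeta')\big]\,ds.$$
Use the expansion
$$e_\tau(\zeta')=1+\tau\cdot\zeta'+\tfrac12\big((\tau\cdot\zeta')^2-|\tau|^2\big)+O\big(|\tau|^3e^{2\tau_0|\zeta'|}\big).$$
Then expand $w$, $w\tau$ and $w\tau\tau^T$ around $x$, to orders two, one and zero respectively. We have $\mathbb E\Xi=0$, $\mathbb E\,\Xi\Xi^T=2I$ and $\mathbb E\,\Xi\zeta'^T=I$, and the variables have exponential moments. Therefore
$$j=w\tau-\nabla w+\mathcal B(\tau)+O(t^{-1}r^{-2}),\tag{15}$$
where $\mathcal B(\tau)$ is a fixed linear combination of entries of $\nabla^2w$, $\nabla(w\tau)$ and $w\tau\tau^T$.

On $x_2\ge2$, define
$$\tau^\circ=\nabla\log w-\frac{2x}{|x|^2}=\frac{2e_2}{x_2}-\frac{4x}{|x|^2}+\nabla\log\vartheta.$$
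There $|\nabla^k\tau^\circ|\le Ct^{-1-k}$ and $|\nabla^k(\mathcal B(\tau^\circ)/w)|\le Ct^{-2-k}$. Choose
$$\tau=\mathsf s(x_2/x_*)\big(\tau^\circ-\mathcal B(\tau^\circ)/w\big),$$
with a constant $x_*\ge2$ large enough that $|\tau|\le\tau_0$.

On $x_2>2x_*$, we have $\mathcal B(\tau)-\mathcal B(\tau^\circ)=O(t^{-1}r^{-2})$. On the strip $0\le x_2\le2x_*$, all terms of (15) are $O(r^{-2})$. For $x_2<0$, only the remainder is present. Hence, up to an error of bounded $L^1$ norm,
$$j=-2\vartheta\,\frac{(x_2)_+^2}{|x|^4}\,x.\tag{16}$$

For the right side of (14), observe that
$$\Big|\frac{2e_2}{x_2}-\frac{4x}{|x|^2}\Big|^2=\frac4{x_2^2},\qquad|\nabla\log\vartheta|\le\frac2T.$$
The functions $wt^{-3}$, $w/(tT)$, $w/T^2$ and $we^{-cx_2}$ have bounded integrals. So the integrated right side is at most
$$\int_{x_2\ge1}\frac{2\vartheta}{|x|^2}\,dx+C\le2\pi\log T+C.$$

*Step 4: the contradiction.* Let $\mu$ be the probability measure on $\mathcal C$ with the bounded density
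$$\frac8\pi\,\frac{x_2^2}{|x|^2}\,(1+|x|^2)^{-3}.$$
Integrate (16) against $\nabla\Phi$ by parts along rays. Since $\nabla\Phi$ is bounded,
$$\int\nabla\Phi\cdot j=-\pi\int\Phi(Tx)\,d\mu(x)+O(1).$$
With $\Phi_T(x)=\Phi(Tx)+2\log T$, Step 3 now gives
$$\int\Phi_T\,d\mu\ge-C\qquad\text{for all }T\ge2.\tag{17}$$

On the other hand, $\int_{\mathcal C}e^{\Phi_T}=\int_{\mathcal C}e^\Phi<\infty$, so the positive parts of $\Phi_T$ are bounded in $L^1(\mu)$. For each $\epsilon>0$, the integral of $e^{\Phi_T}$ over $\mathcal C\cap\{|x|>\epsilon\}$ tends to zero. Hence $\Phi_T\to-\infty$ in $\mu$-measure. It follows that $\int\Phi_T\,d\mu\to-\infty$, contradicting (17). ∎
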